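# Optimal Sparsity Thresholds for $\ell^\tau$ Minimization in Unions of Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gribonval and Nielsen gave conditions of the form $\|\alpha\|_0<c/M$ under which a representation $\alpha$ in a union of $L$ orthonormal bases with coherence $M$ is the unique $\ell^0$ or $\ell^1$ minimizer. We determine the best constant $c=c_L(\tau)$ for $\ell^\tau$ minimization, for every $L\ge2$ and $0\le\tau\le1$, as the value of an explicit finite-dimensional problem. It is strictly decreasing in $\tau$, so every $\tau<1$ allows a larger constant than is possible for $\ell^1$. Uniformly in $\tau$, it equals $\frac12+\frac{1+\sqrt{1-\tau^2}}{4L}+O(L^{-2})$. For each fixed $L$, one sequence of unions of real mutually unbiased bases, with $M\to0$, shows optimality for all $\tau$ at once. We also obtain the best constant for every concave nondecreasing sparsity measure, and characterize the measures for which it exceeds the $\ell^1$ constant.**

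***Index Terms*—Coherence, Hadamard matrices, mutually unbiased bases, nonconvex minimization, null space property, sparse representations.**

## I. INTRODUCTION

Let $\mathcal H$ be $\mathbb R^N$ or $\mathbb C^N$, and let the dictionary $\boldsymbol D=[\boldsymbol B_1,\dots,\boldsymbol B_L]$ be a union of $L\ge2$ orthonormal bases of $\mathcal H$. Its **coherence** $M=M(\boldsymbol D)$ is the largest modulus of an inner product between two different columns. A signal $s\in\mathcal H$ has many representations $s=\boldsymbol D\alpha$, and one selects among them by minimizing a cost that favors sparsity.

*Definition 1:* A **sparsity measure** is a concave nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(t)>0$ for $t>0$. A jump at the origin is allowed. We write $\|\alpha\|_f:=\sum_kf(|\alpha_k|)$.

We ask when a given $\alpha$ is the unique solution to

$$\text{minimize}\quad\|\beta\|_f\quad\text{subject to }\boldsymbol D\beta=\boldsymbol D\alpha.\tag{1}$$

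The main example is $\ell^\tau$ minimization, where $f(t)=t^\tau$, $0\le\tau\le1$, and $0^0=0$. For $\tau=0$ the cost is the number $\|\alpha\|_0$ of nonzero entries.

Extending work of Donoho and Huo [1] and Elad and Bruckstein [2] on pairs of bases, Gribonval and Nielsen [3] proved uniqueness for $\tau=0$ when

$$\|\alpha\|_0<\Big(\frac12+\frac1{2(L-1)}\Big)\frac1M,\tag{2}$$

and for $\tau\in\{0,1\}$ when

$$\|\alpha\|_0<\Big(\sqrt2-1+\frac1{2(L-1)}\Big)\frac1M.\tag{3}$$

Later work has concentrated on these two exponents. Feuer and Nemirovski [4] showed that (3) is optimal for $L=2$ and $\tau=1$. Shen, Yu, Shen, and Li [5] and Zhang and Ge [6] showed that the spark bound behind (2) is attained when $L-1$ is a power of two. Recovery algorithms in unions of bases are studied in [7], [8], and nonorthogonal blocks in [9], [10].

For $0<\tau<1$, the best coherence guarantees that we know of are inherited from $\tau=1$: by [11], a sparsity level that suffices for $\ell^1$ suffices for every sparsity measure. For general dictionaries nothing better is possible. Indeed, the kernel of a regular simplex is spanned by a constant vector, so the bound $(1+1/M)/2$ of [3], [12] is sharp for every $f$. The dependence on $\tau$ has been studied for restricted isometry constants by Davies and Gribonval [13].

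We show that in unions of bases the threshold does depend on $\tau$, and we find it. Let

$$\mathcal N_L:=\Big\{n\in[0,\infty)^L:\ \sum_{l=1}^L\frac{n_l}{1+n_l}=1\Big\}$$

and, with inequalities between vectors understood entrywise,

$$c_L(\tau):=\inf\Big\{\sum_ly_l:\ n\in\mathcal N_L,\ \ 0\le y\le n,\ \ \sum_l\frac{2y_l-n_l}{(1+n_l)^\tau}\ge0\Big\}.\tag{4}$$

In Section II, we prove that $\|\alpha\|_0<c_L(\tau)/M$ implies uniqueness for $\ell^\tau$ minimization, together with the analogous result for every $f$. We also extend the blockwise condition of [3, Theorem 2] to all $\tau\in[0,1]$.

In Section III, we show that $c_L(\tau)$ is strictly decreasing and that

$$\frac{1+\sqrt{1-\tau^2}}{4L-4+2\tau}\ \le\ c_L(\tau)-\frac12\ \le\ \frac{1+\sqrt{1-\tau^2}}{4L-9},\tag{5}$$

where the upper bound requires $L\ge3$. The constant $c_L(\tau)$ is larger than that of (3) in every case except $L=2$, $\tau=1$.

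In Section IV, we prove that for each $L$ and $\tau$ no larger constant is valid, even for real mutually unbiased bases. The endpoints $\tau\in\{0,1\}$ are included for completeness. The contribution lies in the range $0<\tau<1$ and in the treatment of general measures.

## II. SPARSE REPRESENTATIONS FOR CONCAVE MEASURES

A sparsity measure is subadditive and continuous on $(0,\infty)$, and $f(t)/t$ is nonincreasing. We write $x_S$ for the vector equal to $x$ on the index set $S$ and zero elsewhere. The parts of $x$ and $S$ belonging to $\boldsymbol B_l$ are denoted by $x^l$ and $S_l$. We start from the null space criterion of [3], [11].

*Lemma 1:* If $\|x_S\|_f<\|x_{S^c}\|_f$ for every nonzero $x\in\operatorname{Ker}(\boldsymbol D)$, then every $\alpha$ supported in $S$ is the unique solution to (1). If $\|x_S\|_f>\|x_{S^c}\|_f$ for some $x\in\operatorname{Ker}(\boldsymbol D)$, then $\alpha=x_S$ is not a solution to (1).

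*Proof:* Monotonicity and subadditivity give $\|\alpha+x\|_f\ge\|\alpha\|_f-\|x_S\|_f+\|x_{S^c}\|_f$, which proves the first claim. For the second, take $\beta=-x_{S^c}$. □

The key step is to compare an arbitrary kernel vector with a model whose $l$th block has $n_l/M$ entries of equal size, proportional to $1/(1+n_l)$.

*Lemma 2:* Let $S$ and $y\in[0,\infty)^L$ satisfy

$$M|S_l|\le y_l\quad(1\le l\le L),\qquad\sum_l\frac{y_l}{1+y_l}<1.\tag{6}$$

Let $x\in\operatorname{Ker}(\boldsymbol D)$ be nonzero and put $\rho:=M\|x\|_1$. There is $n\in\mathcal N_L$ with $n\ge y$ such that, for every sparsity measure $f$ and every $l$,

$$M\sum_{k\in S_l}f(|x^l_k|)\le y_l\,f\Big(\frac\rho{1+n_l}\Big),\tag{7}$$

$$M\sum_{k\notin S_l}f(|x^l_k|)\ge(n_l-y_l)\,f\Big(\frac\rho{1+n_l}\Big).\tag{8}$$

*Proof:* Put $\xi_l:=\|x^l\|_1/\|x\|_1$, so that $M\|x^l\|_1=\rho\xi_l$. As in [2], [3], the identity $x^l=-\sum_{l'\ne l}\boldsymbol B_l^*\boldsymbol B_{l'}x^{l'}$ gives

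$$|x^l_k|\le\rho(1-\xi_l).\tag{9}$$

In particular $\xi_l<1$. Let $\omega_l:=y_l/(1+y_l)$. Since $\sum_l\omega_l<1\le\sum_l\max(\omega_l,\xi_l)$, we can choose $t_l$ with

$$\omega_l\le t_l\le\max(\omega_l,\xi_l),\qquad\sum_lt_l=1.$$

Set $n_l:=t_l/(1-t_l)$ and $h_l:=\rho(1-t_l)=\rho/(1+n_l)$. Then $n\in\mathcal N_L$, $n\ge y$, and $n_lh_l=\rho t_l$.

Suppose first that $\xi_l\le\omega_l$. Then $n_l=y_l$, so (8) is trivial, and so is (7) if $S_l$ is empty. Otherwise let $z:=M|S_l|\in(0,y_l]$. We have $\rho\xi_l\le\rho t_l=y_lh_l$. Jensen's inequality and the monotonicity of $f(t)$ and $f(t)/t$ give

$$M\sum_{k\in S_l}f(|x_k^l|)\le zf(y_lh_l/z)\le y_lf(h_l).$$

Suppose now that $\xi_l>\omega_l$. Then $t_l\le\xi_l$, so by (9) all entries of $x^l$ have modulus at most $h_l$. This proves (7), and also shows that

$$M\sum_{k\notin S_l}|x^l_k|\ge\rho\xi_l-y_lh_l\ge(n_l-y_l)h_l.$$

Since $f(t)\ge tf(h_l)/h_l$ on $[0,h_l]$, we obtain (8). □

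*Definition 2:* For $n\in\mathcal N_L$, $0\le y\le n$, and $\rho>0$, let

$$F_f(n,y,\rho):=\sum_l(2y_l-n_l)\,f\Big(\frac\rho{1+n_l}\Big).$$

The triple $(n,y,\rho)$ is **feasible** for $f$ if $F_f\ge0$, and **strictly feasible** if $F_f>0$. We define $c_L(f)$ as the infimum of $\sum_ly_l$ over feasible triples.

For $f(t)=t^\tau$ the scale $\rho$ plays no role, and $c_L(f)$ is the number $c_L(\tau)$ in (4). Replacing $y$ by $(1-\delta)y+\delta n$, with $\delta>0$ small, makes a feasible triple strictly feasible. The infimum may therefore be taken over strictly feasible triples. The choice $n_l=1/(L-1)$, $y=n/2$ shows that

$$c_L(f)\le\frac L{2(L-1)}\le1.\tag{10}$$

*Theorem 1:* Let $\boldsymbol D$ be a union of $L\ge2$ orthonormal bases and $f$ a sparsity measure. If

$$\|\alpha\|_0<c_L(f)/M(\boldsymbol D),$$

then $\alpha$ is the unique solution to (1).

*Proof:* Let $S$ be the support of $\alpha$ and $y_l:=M|S_l|$. Then $\sum_ly_l<c_L(f)\le1$, so (6) holds. For a nonzero kernel vector $x$, Lemma 2 provides $n$ and $\rho$ with

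$$M\big(\|x_S\|_f-\|x_{S^c}\|_f\big)\le F_f(n,y,\rho).$$

The right-hand side is negative because $\sum_ly_l<c_L(f)$. Lemma 1 applies. □

Lemma 2 gives more when the number of coefficients in each basis is known. Following [3], let

$$P_\tau(S,\boldsymbol D):=\sup_{0\ne x\in\operatorname{Ker}(\boldsymbol D)}\frac{\sum_{k\in S}|x_k|^\tau}{\sum_k|x_k|^\tau}.$$

*Theorem 2:* Let $\boldsymbol D$ be a union of $L\ge2$ orthonormal bases, let $0\le\tau\le1$, and assume (6). Then

$$P_\tau(S,\boldsymbol D)\le\Pi_\tau(y):=\sup_{n\in\mathcal N_L,\ n\ge y}\ \frac{\sum_ly_l(1+n_l)^{-\tau}}{\sum_ln_l(1+n_l)^{-\tau}}.\tag{11}$$

If $\Pi_\tau(y)<1/2$, every $\alpha$ supported in $S$ is the unique $\ell^\tau$ minimizer.

*Proof:* Sum (7) and (8) over $l$, and use that $a/(a+b)$ is nondecreasing in $a\ge0$ and nonincreasing in $b\ge0$. The last claim follows from Lemma 1. □

Let us evaluate (11) for $\tau=1$. Number the bases so that $y_1$ is smallest, and put $t_l=n_l/(1+n_l)$ and $\omega_l=y_l/(1+y_l)$. The denominator in (11) is $1$. Since $t_l\ge\omega_l$, the numerator satisfies

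$$\sum_l\frac{y_l}{1+n_l}=\sum_l\omega_l-\sum_ly_l(t_l-\omega_l)\le(1+y_1)\sum_{l\ge2}\frac{y_l}{1+y_l}.\tag{12}$$

Equality holds if $y=0$, and otherwise for the choice $t_l=\omega_l$, $l\ge2$. Thus $\Pi_1(y)<1/2$ is precisely the hypothesis of [3, Theorem 2].

## III. THE CONSTANT FOR $\ell^\tau$ MINIMIZATION, $0\le\tau\le1$

Call a triple **sorted** if there is $\nu\ge0$ such that $y_l=n_l$ whenever $n_l<\nu$ and $y_l=0$ whenever $n_l>\nu$. Any feasible triple can be sorted without changing $n$, $\rho$, or $\sum_ly_l$, by refilling the blocks in increasing order of $n_l$. It remains feasible because the weight $f(\rho/(1+n_l))$ is nonincreasing in $n_l$. The next lemma adapts the rearrangement argument of [11].

*Lemma 3:* Let $f,g$ be sparsity measures with $g/f$ nondecreasing on $(0,\infty)$. A sorted triple that is feasible for $f$ is feasible for $g$, so $c_L(g)\le c_L(f)$. If $g/f$ is strictly increasing and the nonzero $n_l$ are not all equal, the triple is strictly feasible for $g$.

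*Proof:* Let $h_l=\rho/(1+n_l)$, and let $w_l$ and $w>0$ be the values of $g/f$ at $h_l$ and $\rho/(1+\nu)$. Then

$$F_g-wF_f=\sum_l(2y_l-n_l)(w_l-w)f(h_l).$$

Every term is nonnegative. Under the additional hypotheses, some $n_l$ differs from both $0$ and $\nu$, and its term is positive. □

*Lemma 4:* We have $c_L(0)=L/(2(L-1))$. If $f$ is not constant on $(0,\infty)$, then $c_L(f)<c_L(0)$.

*Proof:* For $\tau=0$, feasibility means $2\sum_ly_l\ge\sum_ln_l$. The concavity of $n\mapsto n/(1+n)$ gives $\sum_ln_l\ge L/(L-1)$ on $\mathcal N_L$. Together with (10), this proves the first claim.

A concave function is locally absolutely continuous on $(0,\infty)$. A nonconstant $f$ therefore has $f'(h)>0$ at some point $h>0$ of differentiability. Put $\rho=hL/(L-1)$, and define $n_l=t_l/(1-t_l)$ by

$$t_1=\frac1L-\delta,\qquad t_2=\frac1L+\delta,\qquad t_l=\frac1L\quad(l\ge3).$$

Define $y$ by

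$$2y_1-n_1=\frac{f(h-\rho\delta)}{Lf(h)},\qquad2y_2-n_2=-\frac{f(h+\rho\delta)}{Lf(h)},\qquad2y_l=n_l\quad(l\ge3).$$

Since $1/L<1/(L-1)$, we have $0\le y\le n$ for small $\delta>0$. The first two weights in $F_f$ are $f(h+\rho\delta)$ and $f(h-\rho\delta)$, so $F_f=0$. Finally, $\sum_ln_l=L/(L-1)+O(\delta^2)$, whence

$$2\sum_ly_l=\frac L{L-1}-\frac{2\rho f'(h)}{Lf(h)}\,\delta+o(\delta).$$

This is less than $2c_L(0)$ for small $\delta$. □

*Theorem 3:* Let $L\ge2$ and $0\le\tau\le1$.

1) The function $c_L$ is strictly decreasing on $[0,1]$.
2) The lower bound in (5) holds for $L\ge2$, and the upper bound for $L\ge3$.
3) For $L\ge3$ we have $c_L(1)=(L-1)/(2L-3)$. For $L=2$,

$$c_2(\tau)=\min_{0<r\le1}\Big(r+\frac1{2r}-\frac{r^{1-\tau}}2\Big).\tag{13}$$

*Proof:* *Strict monotonicity.* By Lemma 4, it suffices to compare exponents $0<\tau<\tau'\le1$. A feasible pair $(n,y)$ for $\tau$ with $\sum_ly_l\le1$ satisfies $\sum_ln_l(1+n_l)^{-\tau}\le2$. As $\tau<1$, these pairs form a compact set, so the infimum (4) is attained at a sorted pair.

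If the nonzero $n_l$ of this pair were all equal, it would be feasible for the exponent $0$. This would contradict $c_L(\tau)<c_L(0)$. By Lemma 3, the pair is therefore strictly feasible for $\tau'$. It stays feasible for $\tau'$ when $y$ is multiplied by a factor slightly below $1$. Hence $c_L(\tau')<c_L(\tau)$.

*The explicit values.* Let $L\ge3$ and let $(n,y)$ be feasible for $\tau=1$, with $y_1$ smallest. Put $Y=\sum_{l\ge2}y_l$. By (12) and Jensen's inequality,

$$\frac12\le(1+y_1)\frac Y{1+Y/(L-1)}.$$

With $\gamma:=2-1/(L-1)\ge3/2$, this gives

$$\sum_ly_l\ge y_1+\frac1{2y_1+\gamma}\ge\frac1\gamma,\tag{14}$$

since the middle expression is increasing for $y_1\ge0$ when $\gamma^2>2$. Equality is attained at $n_1=1$, $y_1=0$, and $n_l=y_l=1/(2L-3)$ for $l\ge2$.

For $L=2$, the elements of $\mathcal N_2$ are, up to order, the pairs $(r,1/r)$ with $0<r\le1$. Feasibility reads $y_1+r^\tau y_2\ge(r+r^{\tau-1})/2$. The right-hand side is at least $r$, and $r^\tau\le1$. The sum $y_1+y_2$ is thus minimized by $y_1=r$ and $y_2=(1/r-r^{1-\tau})/2$, which proves (13).

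*The lower bound.* Put $\epsilon=1-\tau$ and $\sigma_\pm=\sqrt{1\pm\tau}$, so that

$$(\sigma_++\sigma_-)^2=2\big(1+\sqrt{1-\tau^2}\big).$$

Take a sorted feasible pair. Write $y_l=\theta_ln_l$ with $0\le\theta_l\le1$, let $t_l=n_l/(1+n_l)$, and set

$$p=\sum_l\theta_lt_l,\qquad U=\sum_l\frac{\theta_lt_l^2}{1-t_l},\qquad V=\sum_l\frac{(1-\theta_l)t_l^2}{1-\epsilon t_l}.$$

Then $\sum_ly_l=p+U$. Lemma 3 with $g(t)=t$ gives $p\ge1/2$. Feasibility means

$$\sum_l\theta_lt_l(1+n_l)^\epsilon\ge\sum_l(1-\theta_l)t_l(1+n_l)^\epsilon.$$

Bernoulli's inequality gives

$$\frac1{1-\epsilon t_l}\le(1-t_l)^{-\epsilon}=(1+n_l)^\epsilon\le1+\epsilon n_l.$$

It follows that $p+\epsilon U\ge1-p+\epsilon V$, that is,

$$2\sum_ly_l-1\ge\sigma_+^2U+\sigma_-^2V.$$

The $2L$ weights $\theta_l(1-t_l)$ and $(1-\theta_l)(1-\epsilon t_l)$ have sum $L-1+\tau(1-p)$. By the Cauchy–Schwarz inequality and then $p\ge1/2$,

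$$\sigma_+^2U+\sigma_-^2V\ge\frac{\big(\sigma_+p+\sigma_-(1-p)\big)^2}{L-1+\tau(1-p)}\ge\frac{(\sigma_++\sigma_-)^2}{4L-4+2\tau}.$$

This proves the lower bound in (5).

*The upper bound.* Let $L\ge3$. For $\tau=1$ the bound follows from $c_L(1)=\frac12+\frac1{4L-6}$. For $\tau<1$, define

$$\lambda=\frac{2(\sigma_++\sigma_-)}{4L-9},\qquad a=\frac\lambda{\sigma_+},\qquad b=\frac\lambda{\sigma_-},\qquad a'=\tau a+\epsilon b,$$

and now let $p=(1+a')/(2+a+a')$ and $A=p(1+a)$. Then

$$A\le\frac{2+a+a'}4=\frac12+\frac{\lambda(\sigma_++\sigma_-)}4=\frac12+\frac{1+\sqrt{1-\tau^2}}{4L-9}.$$

It suffices to prove $c_L(\tau)\le A$, and by (10) we may assume $A\le1$. Let

$$j=\lceil p(1+a)/a\rceil,\qquad j'=\lceil(1-p)(1+b)/b\rceil.$$

Since $0\le p-\frac12\le\epsilon b/4$, we have

$$j+j'<3+\frac1{2a}+\frac1{2b}+\frac{\epsilon b}{4a}=3+\frac{4L-9}4+\frac{\sigma_+\sigma_-}4\le L+1.$$

Hence $j+j'\le L$.

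On $j$ blocks, take $n_l=y_l=A/j\le a$. Their contribution to $\sum_ln_l/(1+n_l)$ is $p':=A/(1+A/j)\in[p,1)$. On $j'$ further blocks, take $y_l=0$ and $n_l/(1+n_l)=(1-p')/j'$, so that $n_l\le b$. On the remaining blocks, take $n_l=y_l=0$. Then $n\in\mathcal N_L$, $\sum_ly_l=A$, and

$$\sum_l\frac{2y_l-n_l}{(1+n_l)^\tau}\ge p(1+a)^\epsilon-(1-p)(1+b)^\epsilon.$$

The right-hand side is nonnegative because $p/(1-p)=(1+a')/(1+a)$ and $1+a'\ge(1+a)^\tau(1+b)^\epsilon$. □

Theorems 1 and 3 give a condition in closed form, which reduces to (2) at $\tau=0$.

*Corollary 1:* In a union of $L\ge2$ orthonormal bases, and for $0\le\tau\le1$, the vector $\alpha$ is the unique $\ell^\tau$ minimizer if

$$\|\alpha\|_0<\Big(\frac12+\frac{1+\sqrt{1-\tau^2}}{4L-4+2\tau}\Big)\frac1{M(\boldsymbol D)}.\tag{15}$$

The constant in (3) is $\sqrt2-\gamma/2$, the minimum of the middle expression in (14) over $y_1>-\gamma/2$. For $L\ge3$ that minimum occurs at a negative $y_1$, so it is smaller than $c_L(1)$. For $L=2$ it equals $c_2(1)$ by (13). Strict monotonicity now shows that $c_L(\tau)$ exceeds the constant in (3) unless $(L,\tau)=(2,1)$. Table I gives some values.

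The general bound $(1+1/M)/2$ remains available, and is preferable when $L$ is large compared with $1/M$. The threshold in (15) exceeds it exactly when $M<(1+\sqrt{1-\tau^2})/(2L-2+\tau)$.

**TABLE I.** Constants truncated to three decimals. The row for $\tau=1/2$ uses (13) for $L=2$ and the lower bound in (5) for $L\ge3$.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Constant in (3) | 0.914 | 0.664 | 0.580 | 0.539 | 0.514 | 0.497 |
| $c_L(1)$ | 0.914 | 0.666 | 0.600 | 0.571 | 0.555 | 0.545 |
| $c_L(1/2)\ge$ | 0.976 | 0.707 | 0.643 | 0.609 | 0.588 | 0.574 |
| $c_L(0)$ | 1.000 | 0.750 | 0.666 | 0.625 | 0.600 | 0.583 |

We can also decide which measures have a better constant than $\ell^1$.

*Corollary 2:* Every sparsity measure satisfies $c_L(1)\le c_L(f)\le c_L(0)$. The first inequality is strict if and only if $f(t)/t^\tau$ is nonincreasing on $(0,\infty)$ for some $\tau\in[0,1)$. The second is strict if and only if $f$ is not constant on $(0,\infty)$.

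*Proof:* The two inequalities and the last assertion follow from Lemmas 3 and 4. If $f(t)/t^\tau$ is nonincreasing with $\tau<1$, then $c_L(f)\ge c_L(\tau)>c_L(1)$.

Otherwise, local absolute continuity gives, for every $\tau\in[0,1)$, a point $\rho_\tau$ of differentiability with $\rho_\tau f'(\rho_\tau)>\tau f(\rho_\tau)$. By concavity,

$$u\le\frac{f(\rho_\tau u)}{f(\rho_\tau)}\le1-\tau(1-u),\qquad0<u\le1.$$

The ratio thus tends to $u$ as $\tau\to1$. Every pair that is strictly feasible for $\ell^1$ is therefore feasible for $f$ at the scale $\rho_\tau$, once $\tau$ is close to $1$. Hence $c_L(f)\le c_L(1)$. □

For example, $\log(1+t)$ and $\min(t,1)$ have the same constant as $\ell^1$, while $\log(1+\sqrt t)$ has a larger one.

## IV. EXTREMAL DICTIONARIES

We now show that a dense set of the model vectors of Lemma 2 occur as kernel vectors. Orthonormal bases of $\mathbb R^N$ are **mutually unbiased** if all inner products between different bases have modulus $N^{-1/2}$. This is the smallest possible coherence of a union of bases.

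*Definition 3:* The dictionary $\boldsymbol D$ **realizes** $n\in\mathcal N_L$ if there is $x\in\operatorname{Ker}(\boldsymbol D)$ such that each $x^l$ has exactly $n_l/M$ nonzero entries, all of modulus $1/(1+n_l)$.

A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows, and we call its size a *Hadamard order*. We use two classical results.

- The number $p+1$ is a Hadamard order for every prime $p\equiv3\pmod4$ [14]. So is $2$, and Kronecker products show that Hadamard orders are closed under multiplication.
- For fixed $L$ and every sufficiently large $q$, there are $L-2$ mutually orthogonal Latin squares of order $q$ [15]. Equivalently, there is a *net*: a set of $q^2$ points with $L$ partitions, called classes, into lines of $q$ points, such that lines of different classes meet in exactly one point.

The construction of mutually unbiased bases from a net and a Hadamard matrix is due to Wocjan and Beth [16]. Latin squares were also used in [5] to attain the spark bound. Here we choose the Hadamard matrix separately on each line, in order to produce kernel vectors with prescribed unequal blocks.

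*Lemma 5:* There is a countable dense set $\mathcal Q\subset\mathcal N_L$ with the following property. For every finite subset of $\mathcal Q$, there are unions of $L$ real mutually unbiased bases, in arbitrarily large dimensions, that realize all its elements.

*Proof:* Consider positive integers $m_1,\dots,m_L$ with sum $m$ such that every $d_l:=m-m_l$ is a Hadamard order. Let $\mathcal Q$ consist of the resulting vectors $n=(m_l/d_l)_l$. They lie in $\mathcal N_L$, and $1/(1+n_l)=d_l/m$.

To prove density, it suffices to approximate an $n\in\mathcal N_L$ with positive entries. Put $u_l=1/(1+n_l)<1$, so that $\sum_lu_l=L-1$. Dirichlet's theorem provides a prime congruent to $-1$ modulo $4(L-1)$, and hence a Hadamard order $d_0$ divisible by $L-1$. Since $\log12/\log2$ is irrational, each $u_l$ can be approximated by a number $2^{a_l}12^{b_l}$ with $a_l,b_l\in\mathbb Z$. Multiplying these numbers by $d_0$ and a large common power of $24$ gives Hadamard orders $d_l$ divisible by $L-1$.

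Set $m=\sum_ld_l/(L-1)$ and $m_l=m-d_l$. These are integers with $\sum_lm_l=m$, and $d_l/m$ is as close to $u_l$ as we wish. In particular $m_l>0$. Thus $\mathcal Q$ is dense.

Now fix finitely many elements of $\mathcal Q$, and let $T$ be the sum of their integers $m$. Let $q$ be the product of all their integers $d_l$ and a power of $2$, so large that $q>T^2$ and a net exists. Then $q$ and all quotients $q/d_l$ are Hadamard orders.

For each of the given elements, select a *family* of lines containing $m_l$ lines of class $l$ for every $l$. We require all selected lines to be distinct and no three of them to share a point. They can be chosen one at a time, since earlier choices exclude at most $T+\binom T2<q$ lines of any class.

Attach to each line $\Lambda$ of the net a Hadamard matrix $H_\Lambda$ of order $q$, with rows indexed by the points of $\Lambda$. Extend its columns by zero and divide them by $\sqrt q$. The vectors obtained from class $l$ form an orthonormal basis $\boldsymbol B_l$ of $\mathbb R^{q^2}$. Vectors from different classes have exactly one common point in their supports, so their inner product is $\pm1/q$. The bases are thus mutually unbiased, with $M=1/q$, for any choice of the matrices $H_\Lambda$.

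It remains to choose $H_\Lambda$ on the selected lines. A line $\Lambda$ of class $l$ meets the other lines of its family in exactly $d_l$ points. Define $v_\Lambda$ to be $+1$ at such a point if the other line has class greater than $l$, to be $-1$ if it has class less than $l$, and to be zero at all remaining points. Each crossing receives two opposite signs, so within each family

$$\sum_\Lambda v_\Lambda=0.\tag{16}$$

Let $r=q/d_l$. Take Hadamard matrices $H'$ of order $d_l$ and $H''$ of order $r$, normalized so that the first column of $H'$ and the first row of $H''$ consist of ones. Then

$$(H'\otimes H'')(e_1\otimes\mathbf 1)=r\,(\mathbf 1\otimes e_1),$$

and the right-hand side has exactly $d_l$ nonzero entries. After permuting rows and changing their signs, we obtain a Hadamard matrix $H_\Lambda$ in which $r$ of the columns sum to $rv_\Lambda$.

Give the corresponding $r$ basis vectors the coefficient $d_l/m$. Their combination is $(\sqrt q/m)v_\Lambda$, with a factor independent of $l$. By (16), doing this for every line of one family defines a kernel vector. Its $l$th block has $m_lq/d_l=n_l/M$ nonzero entries, all equal to $1/(1+n_l)$. □

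*Theorem 4:* Fix $L\ge2$. There is a sequence $\boldsymbol D_i$ of unions of $L$ real mutually unbiased bases, with coherences $M_i\to0$, having the following properties.

1) For every sparsity measure $f$, every $c>c_L(f)$, and all sufficiently large $i$, some $\alpha$ with $\|\alpha\|_0<c/M_i$ is not a solution to (1) for $\boldsymbol D_i$.
2) For every $\tau\in[0,1]$ and every $y\ge0$ with $\sum_ly_l/(1+y_l)<1$,

$$\lim_{i\to\infty}\ \max\big\{P_\tau(S,\boldsymbol D_i):\ M_i|S_l|\le y_l\text{ for all }l\big\}=\Pi_\tau(y).$$

*Proof:* Enumerate $\mathcal Q$, and let $\boldsymbol D_i$ realize its first $i$ elements with $M_i\le1/i$.

Fix $n\in\mathcal Q$, $0\le y\le n$, and $\rho>0$. For large $i$, let $x$ be $\rho$ times a kernel vector of $\boldsymbol D_i$ that realizes $n$. Let $S_l$ consist of $\lfloor y_l/M_i\rfloor$ indexes in the support of $x^l$. As $i\to\infty$,

$$M_i\|x_S\|_f\to\sum_ly_lf\Big(\frac\rho{1+n_l}\Big),\qquad M_i\|x_{S^c}\|_f\to\sum_l(n_l-y_l)f\Big(\frac\rho{1+n_l}\Big).\tag{17}$$

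For the first claim, choose a strictly feasible triple with $\sum_ly_l<c$, and write $y_l=\theta_ln_l$ with $0\le\theta_l\le1$. Keeping $\theta$ and $\rho$ fixed, we can move $n$ into $\mathcal Q$ while preserving both strict inequalities. By (17), $\|x_S\|_f>\|x_{S^c}\|_f$ for large $i$. Since $M_i|S|<c$, Lemma 1 proves the claim.

For the second claim, Theorem 2 gives the upper bound. The vectors $n\in\mathcal N_L$ with $n_l>y_l$ for all $l$ form a relatively open set. This set is dense in $\{n\in\mathcal N_L:n\ge y\}$, as one sees in the coordinates $t_l=n_l/(1+n_l)$ using $\sum_ly_l/(1+y_l)<1$. The supremum in (11) may therefore be restricted to $\mathcal Q$, and (17) gives the matching lower bound. □

The same dictionaries, viewed as complex matrices, prove optimality over $\mathbb C$.

The blockwise condition for $\tau=1$ does not carry over to all smaller exponents. Take $L=3$ and $y=(0,0,4/5)$. Then $\Pi_1(y)=4/9$, while the choice $n=(5/13,5/13,4/5)$ gives $\Pi_0(y)\ge26/51>1/2$. By Theorem 4 and Lemma 1, a representation can satisfy the hypothesis of [3, Theorem 2], and so be the unique $\ell^1$ minimizer, without being a sparsest representation.

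## V. CONCLUSION

For unions of a fixed number $L\ge2$ of orthonormal bases, and for every concave nondecreasing sparsity measure $f$, the number $c_L(f)$ is the largest $c$ for which $\|\alpha\|_0<c/M$ always guarantees uniqueness. Restricting to real mutually unbiased bases does not increase it.

For $\ell^\tau$ minimization the constant decreases strictly with $\tau$. Every $\tau<1$ improves on $\ell^1$, and no $\tau>0$ reaches the $\ell^0$ constant. Uniformly for $0\le\tau\le1$,

$$c_L(\tau)=\frac12+\frac{1+\sqrt{1-\tau^2}}{4L}+O(L^{-2}).$$

For $L\ge3$ and $0<\tau<1$, the exact value is given by (4), which we have not reduced to a closed form. Optimality concerns the coefficient of $1/M$ and leaves room for lower-order gains at a fixed coherence. The results describe global minimizers, and we make no claim about algorithms for the nonconvex problems.

## REFERENCES

[1] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2845–2862, 2001.

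[2] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2558–2567, 2002.

[3] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, pp. 3320–3325, 2003.

[4] A. Feuer and A. Nemirovski, "On sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1579–1581, 2003.

[5] Y. Shen, C. Yu, Y. Shen, and S. Li, "An open problem on sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 68, pp. 4230–4243, 2022.

[6] T. Zhang and G. Ge, "New results on sparse representations in unions of orthonormal bases," arXiv:2401.15571, 2024.

[7] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, pp. 2231–2242, 2004.

[8] Y. Shen, C. Yu, Y. Shen, and S. Li, "On sparse recovery algorithms in unions of orthonormal bases," *J. Approx. Theory*, vol. 289, art. 105886, 2023.

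[9] P. Kuppinger, G. Durisi, and H. Bölcskei, "Uncertainty relations and sparse signal recovery for pairs of general signal sets," arXiv:1102.0522, 2011.

[10] C.-J. Li and Y.-J. Zhong, "Piecewise sparse recovery in unions of bases," arXiv:1903.01208, 2019.

[11] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, pp. 335–355, 2007.

[12] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[13] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, pp. 2203–2214, 2009.

[14] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, pp. 311–320, 1933.

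[15] S. Chowla, P. Erdős, and E. G. Straus, "On the maximal number of pairwise orthogonal Latin squares of a given order," *Canad. J. Math.*, vol. 12, pp. 204–208, 1960.

[16] P. Wocjan and T. Beth, "New construction of mutually unbiased bases in square dimensions," arXiv:quant-ph/0407081, 2004.
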